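\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newcommand{\E}{\mathrm{E}}
\newcommand{\qed}{\hfill $\square$}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{The Best Index Policy for Partially Observable Restless Bandits with Passive Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multi-state partially observable restless bandits in which an arm returns to a restart state whenever it is not played. Meshram and Kaza found in simulations that the Whittle index policy can lose to the myopic policy on such arms. We ask how large the loss can be, and whether another index does better. Rewards are nonnegative, the discount parameter is $\beta$, and the arms are otherwise arbitrary. With one play per step, the worst-case ratio of the Whittle index policy to the optimum is exactly $1/(1+\beta^2)$, which tends to $1/2$. Multiplying Whittle's index by the golden ratio wherever it exceeds its restart value guarantees $(\sqrt5-1)/2\approx0.618$. We prove that no deterministic index, of any form, guarantees more as $\beta\to1$. A coin toss between two indices earns $2/3$ of the Lagrangian bound, and no policy guarantees more against that bound. With two or more plays per step, the ratio of the Whittle index policy tends to $0$, while a simple index retains $1/2$ if at most half of the arms are played.
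\end{abstract}

\section{Introduction}

In many scheduling problems, taking the resource away from a project undoes its history. A preempted job starts again, a congestion window is reset, and a worn machine is restored while it is idle. These problems are restless multi-armed bandits (RMABs) \cite{Whittle88} whose passive action is a restart. Since general RMABs are PSPACE-hard \cite{PT99}, it is usual to give each arm a number computed from its own data, and to play the arm with the largest number. The standard choice of this number is Whittle's index.

Meshram and Kaza \cite{MK21} study hidden Markov arms that restart under the passive action (their Model~2) or under both actions (their Model~3). In their examples for both models, the index policy earns less than the myopic policy. For Model~2 they attribute this to error in the computed index. The closest performance result is due to Jacko \cite{Jacko09}: the index policy is optimal if, in every arm, the restart state has the highest index. Villar \cite{Villar16} obtains optimal index policies for a family of reinitialising arms from surveillance. For other RMABs, Liu and Zhao \cite{LZ10} give approximation factors for Whittle's policy on identical two-state channels. Guha, Munagala and Shi \cite{GMS10} give $2$-approximations by modified indices, and show that in their feedback model every index policy loses some constant factor. Indexability alone gives no constant guarantee \cite{GMS10,Ghosh23}.

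In this paper we ask which index is best for arms with passive restarts. We allow any number of heterogeneous arms and assume no monotonicity. We first find the exact worst-case ratio of Whittle's index for every $\beta$. The worst case already occurs in Model~3, and against the myopic policy. The same argument extends Jacko's theorem, whose hypothesis turns out to be needed for one arm only. Our main result is that the best ratio of any index tends to $(\sqrt5-1)/2$ as $\beta\to1$, and that a rescaling of Whittle's index attains it. We then examine randomization and multiple plays. We know of no earlier constant-factor guarantee for an index policy on this whole class.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:structure} develops its structure. Section~\ref{sec:main} contains the main theorems, and Section~\ref{sec:numerical} gives examples. Complete proofs are in the Appendix.

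\section{Model Description}
\label{sec:model}

There are $N\ge2$ independent arms, each with finitely many hidden states and signals. The decision maker holds a belief $\pi$ on the state of each arm. If arm $i$ is played, it pays the expected reward $r_i(\pi)\ge0$, makes a transition and emits a signal, and its belief is updated by Bayes' rule. If it is rested, it pays nothing and moves to its restart state, whose belief is denoted by $e_i$. This is Model~2 of \cite{MK21} with zero passive reward, as in the numerical example there. Model~3 is the special case in which playing also leads to a fixed state.

All arms begin in their restart states.\footnote{Some such assumption is needed. Take two arms that pay nothing once restarted, and that initially pay $1$ once and $1-\epsilon$ forever, respectively. The Whittle index policy earns a fraction $(1-\beta)/(1-\epsilon)$ of the optimum.} Except in Section~\ref{sec:multi}, exactly one arm is played at each step. For $0<\beta<1$, the \emph{value} of a policy is
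\[
(1-\beta)\,\E\sum_{t\ge0}\beta^t\,(\text{reward at time }t),
\]
and $v^*$ is the optimal value.

\begin{definition}[Index rule]
An index rule assigns an element of a totally ordered set to each pair of an arm and a belief. It may depend in any way on $\beta$ and on the parameters of that arm. Its policy plays the arm of highest current index, with ties going to the smaller label. Its \emph{ratio} is the infimum of value$/v^*$ over all instances with $v^*>0$.
\end{definition}

No continuity, monotonicity or computability is required of a rule. Lexicographic orders are allowed, so ties may also be broken by the data of the arms.

\subsection{A single arm and preliminaries}

We drop the label $i$. A \emph{run} is a maximal block of consecutive plays of an arm. The \emph{age} of the arm is the number of plays since it was last rested, and the arm is \emph{fresh} at age $0$. A deterministic arm is written as its sequence of rewards at ages $0,1,2,\dots$.

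Let $X_0,X_1,\dots$ be the beliefs under uninterrupted play. We recall the stopping problem behind the Gittins index \cite{Gittins79,Whittle80}. Define
\[
F(\pi,z)=\sup_{1\le\tau\le\infty}\E_\pi\sum_{t<\tau}\beta^t\,(r(X_t)-z),
\]
where $\tau$ ranges over stopping times. For $z\le z'$,
\begin{equation}
z'-z\le F(\pi,z)-F(\pi,z')\le\frac{z'-z}{1-\beta}.
\label{eq:slope}
\end{equation}
So $F(\pi,\cdot)$ has a unique zero $G(\pi)$, the Gittins index. It is the largest ratio of expected discounted reward to expected discounted time over such $\tau$. With $y^+=\max\{y,0\}$, the dynamic program is
\begin{equation}
F(\pi,z)=r(\pi)-z+\beta\,\E_\pi F(X_1,z)^+ .
\label{eq:dp}
\end{equation}
Call $\tau\ge1$ \emph{$z$-greedy} if $G(X_t)\ge z$ for $1\le t<\tau$, and $G(X_\tau)\le z$ when $\tau<\infty$. Iterating \eqref{eq:dp} shows that every $z$-greedy $\tau$ attains $F(\pi,z)$.

We write $f(z)=F(e,z)$ and $g=G(e)$, so that $f(g)=0$ and $g\ge r(e)\ge0$. A run of length $\tau$ from $e$ is summarized by
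\[
R=\E\sum_{t<\tau}\beta^tr(X_t),\quad T=\E\sum_{t<\tau}\beta^t,\quad D=\E\beta^\tau .
\]
These satisfy
\begin{equation}
T\ge1,\qquad D\le\beta,\qquad 1-D=(1-\beta)T .
\label{eq:TD}
\end{equation}

Let $v_i(\lambda)$ be the optimal value of arm $i$ alone, started at $e_i$, when each rest earns a subsidy $\lambda$. It is nondecreasing in $\lambda$ and at least $\lambda$. Since $N-1$ arms rest at every step, we have the Lagrangian bound of \cite{Whittle88}:
\begin{equation}
v^*\le u:=\inf_\lambda\Big[\sum_{i=1}^Nv_i(\lambda)-(N-1)\lambda\Big].
\label{eq:lagrange}
\end{equation}

\section{Structural Results and Indexability}
\label{sec:structure}

\subsection{Whittle index and the Lagrangian bound}

An arm is indexable, with Whittle index $W$, if resting is optimal at $\pi$ exactly when $\lambda\ge W(\pi)$. By \eqref{eq:slope}, the map
\[
\Lambda(z)=z-\beta f(z)^+
\]
is an increasing bijection of $\mathbb R$, and $\Lambda(z)=z$ for $z\ge g$.

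\begin{lemma}[Index formula]
\label{lem:index}
Every arm is indexable, and $W(\pi)=\Lambda(G(\pi))$. We have $v(\lambda)=\lambda$ for $\lambda\ge g$. For every $\lambda$ and every run,
\begin{equation}
v(\lambda)\ge\frac{R+\lambda D}{T+D},
\label{eq:cycle}
\end{equation}
with equality if $\lambda\le g$ and the run is $\Lambda^{-1}(\lambda)$-greedy.
\end{lemma}

The value of resting does not depend on the belief, so resting is a retirement option in the sense of \cite{Whittle80}; see also \cite{KV87}. We use this lemma as a tool and do not claim its idea. Indexability and renewal formulas for restart models appear in \cite{AM22}, with the two actions exchanged.

Order the arms by decreasing $g_i=W_i(e_i)$, with ties broken by label. We call the first arm $a$ the \emph{leader} and the second arm $b$ the \emph{runner-up}.

\begin{lemma}[Lagrangian bound]
\label{lem:bound}
We have $u=v_a(g_b)$ and
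\begin{equation}
\frac{g_a+\beta g_b}{1+\beta}\le u\le g_a .
\label{eq:ubounds}
\end{equation}
\end{lemma}

At the subsidy $g_b$, it is optimal for every arm but the leader to rest forever. The Appendix checks that this subsidy is a minimizer in \eqref{eq:lagrange}.

\subsection{Boosted indices}

The Whittle index policy calls on the runner-up when the leader needs a rest. One step later the leader is fresh and may take the play back. The runner-up may then have been chosen for rewards that it never gets to deliver. This suggests protecting an arm that has made progress.

\begin{definition}[Boosted index]
For $0<\theta\le1$, let
\[
I_\theta(\pi)=\begin{cases}W(\pi)/\theta&\text{if }W(\pi)>W(e),\\ W(\pi)&\text{otherwise.}\end{cases}
\]
The value of its policy is denoted by $w_\theta$. In particular, $w_1$ is the value of the Whittle index policy.
\end{definition}

Favouring the arm in use is a familiar idea from bandits with switching costs \cite{AT96}. Here the advantage is one common factor for all arms.

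\begin{lemma}[Value of a boosted index]
\label{lem:boost}
There is $q\in[0,\beta/(1+\beta)]$, independent of $\theta$, such that $u\le(1-q)g_a+qg_b$ and
\begin{equation}
w_\theta\ge\min\{u-qd,\;h\},
\label{eq:key}
\end{equation}
where $h=\max\{g_b,\theta g_a\}$ and
\[
d=\min\Big\{g_b-r_b(e_b),\ \frac{\beta(h-g_b)}{1-\beta}\Big\}.
\]
Consequently
\begin{equation}
w_\theta\ge\min\Big\{\frac1{1+\beta^2\theta},\ \theta\Big\}\,u .
\label{eq:theta}
\end{equation}
\end{lemma}

The policy alternates runs of the leader and the runner-up. The leader behaves exactly as it does in the relaxation. The first play of the runner-up stands in for the subsidy and falls short of it by at most $d$, and its later plays are worth $h$ each. The two terms in \eqref{eq:theta} thus reflect interrupting the runner-up too early and keeping it too long.

\section{Worst-Case Performance of Index Policies}
\label{sec:main}

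\subsection{The Whittle index policy}

\begin{theorem}[Exact ratio of Whittle's index]
\label{thm:whittle}
For every $\beta$, the ratio of the Whittle index policy is $1/(1+\beta^2)$. The infimum is unchanged if we allow only three two-state arms of Model~3 and replace $v^*$ by the value of the myopic policy. Moreover, in every instance,
\begin{equation}
v^*-w_1\le\frac{\beta}{1+\beta}\,\big(g_b-r_b(e_b)\big).
\label{eq:additive}
\end{equation}
\end{theorem}

\begin{proof}
Take $\theta=1$ in Lemma~\ref{lem:boost}. Then \eqref{eq:theta} gives $w_1\ge v^*/(1+\beta^2)$. Since $h=g_a\ge u$, \eqref{eq:key} gives \eqref{eq:additive}.

For tightness let $0<\epsilon<1/2$ and $p=\beta(1-2\epsilon)$, and take
\begin{equation}
(1,0,0,\dots),\quad(0,1-\epsilon,1-\epsilon,\dots),\quad(p,p,\dots).
\label{eq:example}
\end{equation}
By Lemma~\ref{lem:index}, the indices of these arms are $1$, $\beta(1-\epsilon)$, $p$ at age $0$, and $-\beta$, $1-\epsilon$, $p$ at later ages. So the Whittle index policy alternates the first two arms and has value $1/(1+\beta)$. The myopic policy alternates the first and third arms and has value $(1+\beta p)/(1+\beta)$. Let $\epsilon\to0$.
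\end{proof}

A loss to the myopic policy therefore occurs even with exact indices. On the other hand, suppose that the restart state has the highest index in the runner-up. Then $\tau=1$ is $g_b$-greedy, so $g_b=r_b(e_b)$, and \eqref{eq:additive} shows that the policy is optimal. This is the conclusion of \cite{Jacko09}, with no condition on the other arms.

\subsection{The best index}

Let
\[
\gamma_\beta=\frac{2}{1+\sqrt{1+4\beta^2}},\qquad\gamma=\frac{\sqrt5-1}{2}.
\]
Since $\gamma_\beta=1/(1+\beta^2\gamma_\beta)$, we have $\gamma_\beta>1/(1+\beta^2)$. Also, $\gamma_\beta$ decreases to $\gamma$ as $\beta\to1$.

\begin{theorem}[The best ratio of any index]
\label{thm:golden}
\mbox{}
\begin{enumerate}
\item In every instance, $w_{\gamma_\beta}\ge\gamma_\beta u$ and $w_\gamma\ge\gamma u$.
\item For every $c>\gamma$ there is $\beta_0<1$ with the following property. For each $\beta\in(\beta_0,1)$ and each index rule, some instance with at most four deterministic arms gives that rule a value below $cv^*$.
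\end{enumerate}
Hence the best ratio of an index rule tends to $\gamma$ as $\beta\to1$.
\end{theorem}

Part 1 follows from \eqref{eq:theta}. For part 2 we use jobs that pay only on completion. We measure the priority of a job by the size of the one-step jobs that it outranks. Calibration against simple arms is also how Banks and Sundaram \cite{BS94} rule out optimal indices under switching costs.

A rule of ratio $c$ must let a job interrupt any much longer job whose rate is smaller by the factor $\gamma$. The interrupted job pays nothing, so it must not displace a valuable one-step job. This forces its priority to be smaller by a factor of about $(1-c)/c$. If $c>\gamma$, priorities then fall faster than rates along a chain of longer and longer jobs, which a good rule cannot allow. The details are in the Appendix.

\subsection{Randomization}

Theorem~\ref{thm:golden} concerns deterministic rules. One random bit, drawn at time $0$, is enough to pass it.

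\begin{theorem}[One coin toss]
\label{thm:coin}
In every instance,
\[
\tfrac12\big(w_1+w_{1/2}\big)\ge\tfrac23\,u .
\]
The infimum of $v^*/u$ over all $\beta$ and all instances with $u>0$ is exactly $2/3$.
\end{theorem}

The proof uses \eqref{eq:key} to show that the two rules cannot both do badly on the same instance.

\subsection{Several plays per step}
\label{sec:multi}

Now let exactly $M$ arms be played at each step, with $N\ge2M$. An index policy plays the $M$ arms of highest index.

\begin{theorem}[Multiple plays]
\label{thm:multi}
Fix $M\ge2$.
\begin{enumerate}
\item The ratio of the Whittle index policy is $O\big((1-\beta)^{1-1/M}\big)$ as $\beta\to1$.
\item The index equal to $g$ when $G(\pi)\ge g$, and to $-1$ otherwise, has ratio at least $1/(1+\beta)$.
\item Part 2 of Theorem~\ref{thm:golden} holds with at most $4M$ arms.
\end{enumerate}
\end{theorem}

With one play, each arm in use always competes against the same number. With two plays this is no longer true. An arm that returns from a rest can evict a second arm, which returns fresh and evicts a third. We construct an instance in which these cascades destroy almost all progress before it pays.

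\section{Numerical Examples and Discussion}
\label{sec:numerical}

We take $\beta=0.95$, as in \cite{MK21}. The ratio of Whittle's index is then $0.526$, and the boosted index guarantees $\gamma_\beta=0.636$. Table~\ref{tab:examples} gives values for three instances, evaluated in closed form.

\begin{table}[h]
\caption{Values at $\beta=0.95$, with $\theta=\gamma_\beta$}
\label{tab:examples}
\centering
\begin{tabular}{c|cccc}
Example & Myopic & Whittle & Boosted & Bound $u$\\ \hline
1 & 0.966 & 0.513 & 0.943 & 0.971\\
2 & 0.010 & 0.950 & 0.950 & 0.950\\
3 & 0.820 & 0.820 & 0.681 & 0.929
\end{tabular}
\end{table}

Example 1 is \eqref{eq:example} with $\epsilon=0.01$. The Whittle index policy starts the second arm again and again and never collects from it. The boosted policy stays with that arm and earns $1-\beta+0.99\beta^2$.

Example 2 has the arms $(0,1,1,\dots)$ and $(0.01,0.01,\dots)$. The myopic policy never tries the first arm. Shrinking the second reward shows that its ratio is $0$.

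Example 3 has the arms $(0,0.64,0.64,\dots)$ and $(1,1,1,1,0,0,\dots)$, in this order. The Whittle index policy earns $(1-\beta^4)/(1-\beta^5)$. The boosted policy keeps the weaker arm forever and earns $1-\beta^4+0.64\beta^5$. So boosting improves the worst case but can lose on a given instance.

\section{Concluding Remarks}

For arms with passive restarts, one play and $\beta\to1$, Whittle's index guarantees $1/2$ of the optimum and the best index guarantees $(\sqrt5-1)/2$. The optimum itself is at least $2/3$ of the Lagrangian bound. All three constants are sharp.

We have not determined the best ratio at a fixed $\beta$. For $M\ge2$ plays and $\beta\to1$, we only place it between $1/2$ and $\gamma$. The jobs used in Theorem~\ref{thm:golden} do not satisfy the monotonicity assumptions of \cite{MK21}, so a better index may exist under those assumptions.

\appendix

We use one observation repeatedly. With one play per step, at most one arm is not fresh at any time. Hence an index policy only ever plays the two arms whose fresh indices rank highest, and their runs alternate.

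\subsection{Proof of Lemma~\ref{lem:index}}

Let $\lambda=\Lambda(z)$ and put $V(\pi)=z/(1-\beta)+F(\pi,z)^+$. By \eqref{eq:dp} and the definition of $\Lambda$,
\begin{align*}
r(\pi)+\beta\,\E_\pi V(X_1)&=\frac{z}{1-\beta}+F(\pi,z),\\
\lambda+\beta V(e)&=\frac{z}{1-\beta}.
\end{align*}
The larger of these two quantities is $V(\pi)$. So $V$ is the unique bounded solution of the dynamic program with subsidy $\lambda$. Resting is optimal exactly when $F(\pi,z)\le0$, that is, when $\Lambda(G(\pi))\le\lambda$. This proves the formula for $W$.

We also get $v(\lambda)=z+(1-\beta)f(z)^+$, which equals $\lambda$ when $\lambda\ge g$. Every run has $R\le zT+f(z)^+$, with equality if $z\le g$ and the run is $z$-greedy. By \eqref{eq:TD}, $1-\beta D=(1-\beta)(T+D)$. Therefore
\[
R+\lambda D\le z(T+D)+(1-\beta D)f(z)^+=(T+D)\,v(\lambda),
\]
with the same case of equality. \qed

\subsection{Proof of Lemma~\ref{lem:bound}}

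The bracket in \eqref{eq:lagrange} equals
\[
v_a(\lambda)+\sum_{i\ne a}\big(v_i(\lambda)-\lambda\big).
\]
For $\lambda\ge g_b$ the sum vanishes, so the minimum over this range is $v_a(g_b)$.

Let $\lambda<g_b$ and $i\in\{a,b\}$. Apply \eqref{eq:cycle} to a run that gives equality at the subsidy $g_b$. Since $D/(T+D)\le1/2$, we get $v_i(\lambda)\ge v_i(g_b)-(g_b-\lambda)/2$. As $v_b(g_b)=g_b$, the bracket is at least
\[
v_a(\lambda)+v_b(\lambda)-\lambda\ge v_a(g_b).
\]
Hence $u=v_a(g_b)\le v_a(g_a)=g_a$.

A $g_a$-greedy run of the leader has $R=g_aT$. So \eqref{eq:cycle} gives $u\ge(g_aT+g_bD)/(T+D)$. The lower bound in \eqref{eq:ubounds} follows from $D\le\beta T$ and $g_b\le g_a$. \qed

\subsection{Proof of Lemma~\ref{lem:boost}}

By Lemma~\ref{lem:index}, $I_\theta=G/\theta$ where $G>g$, and $I_\theta=\Lambda(G)\le G$ elsewhere. The fresh indices are the $g_i$. So the policy alternates runs of $a$ and $b$, beginning with $a$.

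\emph{Runs of the leader.} The index of $a$ is compared with $g_b$. Let $z=\Lambda_a^{-1}(g_b)\le g_a$. Where $G_a>g_a$, the arm continues and $G_a>z$. Elsewhere its index is $\Lambda_a(G_a)$, so it continues only if $G_a\ge z$ and stops only if $G_a\le z$. The run is thus $z$-greedy and does not depend on $\theta$. Let $R,T,D$ describe it, and put $q=D/(T+D)\le\beta/(1+\beta)$. Lemmas~\ref{lem:index} and~\ref{lem:bound} give
\begin{equation}
R+g_bD=u\,(T+D).
\label{eq:leader}
\end{equation}
Since $R\le g_aT$, we get $u\le(1-q)g_a+qg_b$.

\emph{Runs of the runner-up.} The index of $b$ is compared with $g_a$. If the arm stops, then $G_b\le g_b$ or $G_b/\theta\le g_a$, so $G_b\le h$. If it continues, then either $G_b>g_b$ and $G_b/\theta\ge g_a$, or $G_b\ge\Lambda_b(G_b)\ge g_a$. In both cases $G_b\ge h$. The run is thus $h$-greedy, and its quantities $R',T',D'$ satisfy
\begin{equation}
R'=hT'+f_b(h).
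\label{eq:runner}
\end{equation}

\emph{The value.} The process renews after one run of each arm, and $1-DD'=(1-\beta)(T+DT')$ by \eqref{eq:TD}. Put $m=g_b-h-f_b(h)$. By \eqref{eq:leader} and \eqref{eq:runner},
\begin{align*}
w_\theta&=\frac{R+DR'}{T+DT'}\\
&=\frac{(u-qm)(T+D)+h\,D(T'-1)}{(T+D)+D(T'-1)}.
\end{align*}
This is a weighted average of $u-qm$ and $h$. Taking $\tau=1$ gives $f_b(h)\ge r_b(e_b)-h$. From \eqref{eq:slope} and $f_b(g_b)=0$ we get $f_b(h)\ge-(h-g_b)/(1-\beta)$. Together these say that $m\le d$, which proves \eqref{eq:key}.

\emph{The ratio.} We have $h\ge\theta g_a\ge\theta u$. If $h=g_b$, then $d=0$ and \eqref{eq:theta} follows. Otherwise $h=\theta g_a$. Rewards are nonnegative, so $d\le g_b$. Averaging this with the second bound on $d$, with weights $\beta$ and $1-\beta$, gives $d\le\beta h=\beta\theta g_a$. By \eqref{eq:ubounds},
\[
(1+\beta^2\theta)\,d\le\beta\theta\,(g_a+\beta g_b)\le\beta\theta(1+\beta)\,u .
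\]
So $qd\le\beta^2\theta u/(1+\beta^2\theta)$, and \eqref{eq:theta} follows from \eqref{eq:key}. \qed

\subsection{Proof of Theorem~\ref{thm:golden}}

Part 1 is \eqref{eq:theta} with $\theta=\gamma_\beta$ and with $\theta=\gamma$, since $1/(1+\beta^2\gamma)\ge1/(1+\gamma)=\gamma$.

For part 2 we may assume $\gamma<c<1$. Then $(1-c)/c<(1-\gamma)/\gamma=\gamma$. Choose integers $k\ge1$ and $L\ge2$ with
\[
\Big(\frac{1-c}{c\gamma}\Big)^k<c^2,\qquad\gamma+\frac1L<\frac{cL}{L+1}.
\]
By continuity there is $\beta_0<1$ such that, for all $\beta\in(\beta_0,1)$ and $\ell\in\{L,L^2,\dots,L^k\}$,
\begin{gather}
\Big(\frac{1-c}{\beta c\gamma}\Big)^k<c^2,\label{eq:choice1}\\
\gamma+\frac{1-\beta^\ell}{1-\beta^{L\ell}}<c\,\frac{1-\beta^\ell}{1-\beta^{\ell+1}}.\label{eq:choice2}
\end{gather}
Fix such a $\beta$. Suppose that some rule earns at least $cv^*$ on every instance with at most four deterministic arms. We list the arms of an instance in the order of their labels.

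A \emph{job} of rate $\rho>0$ and length $\ell$ is the deterministic arm that pays $\rho\,\beta^{1-\ell}\sum_{t<\ell}\beta^t$ at age $\ell-1$ and nothing at other ages. A run of exactly $\ell$ plays earns the same discounted reward as a payment of $\rho$ per play. No run earns more than such a payment would.

Let $A_x$ be the job of rate $x$ and length $1$. For a job $J$, let $s(J)$ be its index at age $0$. If $\ell\ge2$, let $\mu(J)$ be its smallest index at ages $1,\dots,\ell-1$.

\emph{Step 1: priorities are comparable with rates.} Let $J,J'$ have rates $\rho,\rho'$ and satisfy $s(J)\ge s(J')$. In the instance $(J,J,J',J')$ the rule plays only the first two arms, so its value is at most $\rho$. Completing the last two jobs in turn has value $\rho'$. Hence $\rho\ge c\rho'$.

Define
\[
\psi(J)=\sup\{x>0:\ s(A_x)\le s(J)\}.
\]
By the previous paragraph, this set contains every $x<c\rho$ and no $x>\rho/c$. Therefore
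\begin{equation}
c\rho\le\psi(J)\le\rho/c .
\label{eq:psi}
\end{equation}

\emph{Step 2: long jobs must be interrupted.} For $0\le j\le k$, let $J_j$ have rate $\gamma^j$ and length $L^{j+1}$. Fix $j<k$ and put $\ell=L^{j+1}$. Since $\gamma<c$, Step 1 gives $s(J_{j+1})<s(J_j)$. We claim that also $\mu(J_{j+1})<s(J_j)$.

Suppose not, and consider the instance $(J_{j+1},J_j)$. Every run of $J_{j+1}$ then lasts at least $L\ell$ steps, so runs of $J_j$ begin at least $L\ell$ steps apart. The value of the rule is at most
\[
\gamma^{j+1}+\gamma^j\,\frac{1-\beta^\ell}{1-\beta^{L\ell}}.
\]
Repeatedly completing $J_j$ and resting it for one step has value $\gamma^j(1-\beta^\ell)/(1-\beta^{\ell+1})$. By \eqref{eq:choice2}, the rule earns less than $cv^*$. This contradiction proves the claim.

\emph{Step 3: interrupted jobs must have low priority.} Take any $x>\psi(J_j)$ and any $y>0$ with $s(A_y)\le s(J_{j+1})$. By the definition of $\psi$ and Step 2,
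\[
s(A_x)>s(J_j)>\max\{s(J_{j+1}),\,\mu(J_{j+1})\}.
\]
In the instance $(A_x,J_{j+1},A_y)$, the rule plays only the first two arms and never completes $J_{j+1}$. The arm $A_x$ cannot pay at two consecutive steps, so the value is at most $x/(1+\beta)$. Alternating $A_x$ and $A_y$ has value $(x+\beta y)/(1+\beta)$. Hence $x\ge c(x+\beta y)$. Taking the infimum over $x$ and the supremum over $y$ gives
\begin{equation}
\psi(J_{j+1})\le\frac{1-c}{\beta c}\,\psi(J_j).
\label{eq:decay}
\end{equation}

\emph{Step 4: the chain.} By \eqref{eq:psi} and \eqref{eq:decay},
\[
c\gamma^k\le\psi(J_k)\le\Big(\frac{1-c}{\beta c}\Big)^k\psi(J_0)\le\frac1c\Big(\frac{1-c}{\beta c}\Big)^k .
\]
This contradicts \eqref{eq:choice1}. \qed

\subsection{Proof of Theorem~\ref{thm:coin}}

If $g_a=0$, then $u=0$. Otherwise scale the rewards so that $g_a=1$, and write $\rho=g_b$. Lemmas~\ref{lem:bound} and~\ref{lem:boost} give $q\le1/2$ and
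\[
\frac{1+\rho}{2}\le u\le1-q+q\rho,\qquad w_1\ge u-q\rho .
\]
We show that $w_1+w_{1/2}\ge4u/3$.

Suppose that $\rho\ge1/2$. For $\theta=1/2$ we have $h=\rho\le u$ and $d=0$, so $w_{1/2}\ge\rho$. Also $u\le(1-q)(1+\rho)\le3(1-q)\rho$. Hence
\[
w_1+w_{1/2}\ge u+(1-q)\rho\ge4u/3 .
\]

Suppose that $\rho<1/2$. Then $w_{1/2}\ge\min\{u-q\rho,1/2\}$. From $u\ge3\rho/2$ we get $q\rho\le u/3$, so $2(u-q\rho)\ge4u/3$. We also have
\[
\frac u3+q\rho\le\frac{1+q(4\rho-1)}{3}\le\frac12 ,
\]
so $(u-q\rho)+1/2\ge4u/3$. This proves the inequality, and with it $v^*\ge2u/3$.

For sharpness, take the arms $(1,0,0,\dots)$ and $(0,p,p,\dots)$ with $p=1/(1+\beta)$. Under any policy, a reward $1$ is followed by a reward $0$, and this pair is worth the same as two payments of $p$. All other steps pay at most $p$, so $v^*\le p$. Here $g_a=1$ and $g_b=\beta p$, so $u\ge p(1+\beta^2p)$ by \eqref{eq:ubounds}. Thus
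\[
\frac{v^*}{u}\le\frac{1+\beta}{1+\beta+\beta^2},
\]
which tends to $2/3$ as $\beta\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}

\emph{Part 1: the instance.} Put $\eta=1-\beta$ and $S=\sum_{t<M}\beta^t$, and let
\[
\delta=\frac1{4M^2},\qquad n=\lceil\eta^{1/M-1}\rceil,\qquad\epsilon=\frac{1-\beta^n}{\delta\beta^n}.
\]
As $\beta\to1$ we have $1-\beta^n\sim\eta^{1/M}$ and $\epsilon=O(\eta^{1/M})$. So we may assume $n\ge M$ and $\epsilon<1$. There are $2M$ arms.
\begin{itemize}
\item Each of $M$ \emph{main} arms pays $1$ at ages $0,\dots,M-1$, where we call it \emph{young}. It pays $0$ at the next $n$ ages, where it is \emph{waiting}. At age $M+n$ it becomes \emph{good} with probability $\epsilon$ and \emph{dead} otherwise, and the outcome is known.\footnote{If signals depend only on the state before the transition, as in \cite{MK21}, make the hidden draw one age earlier and let the last waiting play reveal it.} From then until it is rested, it pays $1-\delta$ per play if good and $0$ if dead.
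\item One \emph{trigger} arm pays $1-\delta$ at ages $1,\dots,M-1$ and $0$ at all other ages.
\item The other $M-1$ arms pay nothing and have index $0$.
\end{itemize}
Alternating the main arms with the others shows that $v^*\ge M/(1+\beta)$.

\emph{The indices.} A young arm has $W=1$, and a dead arm has $W<0$. A main arm with $j\in\{1,\dots,n\}$ waiting plays left has
\[
G=(1-\delta)\,\frac{\epsilon\beta^j}{1-\beta^j+\epsilon\beta^j},
\]
and $j=0$ gives the Gittins index of a good arm. These numbers lie in $[1-2\delta,1-\delta]$, and the smallest belongs to the first waiting age. So at each such number $z$, \eqref{eq:dp} gives $f(z)=S(1-z)$. Thus $W=1-(1+\beta S)(1-z)$. Since $2(M+1)\delta<1/M$, waiting and good arms satisfy
\[
1-1/M<W<1-\delta .
\]
The fresh trigger has $W=(1-\delta)(1-1/S)\in(0,1-1/M)$. Its index is $1-\delta$ at ages $1,\dots,M-1$ and negative afterwards.

\emph{The dynamics.} We divide time into rounds. Each round begins at a time $\sigma$ when all main arms are young, and the first begins at $0$. The main arms are played until one of them is dead. Their draws fall due between times $\sigma+n+1$ and $\sigma+n+M$. With probability $\epsilon^M$, independently of earlier rounds, all are good and the round never ends. Otherwise, let $t_0\le\sigma+n+M$ be the first time at which a main arm is dead. No main arm is young at $t_0$.

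At $t_0$ at most $M$ arms have a positive index. So the trigger is played, and some main arm is rested. Now let $t_0<t\le t_0+M-1$, and suppose that some main arm has not been rested during $[t_0,t)$. Those that have been rested are young, and there are at most $M-1$ of them. By induction the trigger has age $t-t_0$, so it outranks all arms except these. The young arms and the trigger are therefore played, and a further main arm is rested.

Hence all main arms are young again by time $t_0+M$, and the next round begins as soon as they are.

\emph{The value.} A finite round lasts between $n$ and $n+2M$ steps. It pays only in its first $M$ steps and from time $\sigma+n+1$ on, so it pays at most $3M^2$ in total. An infinite round pays at most $M/\eta$, discounted to its start. The value of the policy is therefore at most
\[
\frac{3M^2\eta+M\epsilon^M}{1-\beta^n}=O\big(\eta^{1-1/M}\big).
\]

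\emph{Part 2.} Let $B$ be the set of the $M$ arms of largest $g_i$, with ties broken by label. An arm $i\in B$ is played whenever its index is $g_i$, because fewer than $M$ arms can outrank it. It is rested whenever its index is $-1$, because at least $N-M\ge M$ arms are fresh. So it alternates $g_i$-greedy runs with single rests, and contributes
\[
\frac{g_iT}{T+D}\ge\frac{g_i}{1+\beta}.
\]
On the other hand, with $\lambda=\min_{i\in B}g_i$, Lemma~\ref{lem:index} gives
\[
v^*\le\sum_{i=1}^Nv_i(\lambda)-(N-M)\lambda=\sum_{i\in B}v_i(\lambda)\le\sum_{i\in B}g_i .
\]

\emph{Part 3.} Apply Theorem~\ref{thm:golden} to the given rule, viewed as a rule for one play. Replace each arm of the resulting instance by $M$ copies with consecutive labels. The arms are deterministic, so by induction the policy always plays all the copies of one arm together. Its value is therefore multiplied by $M$, while the optimal value is multiplied by at least $M$. \qed

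\end{document}
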